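# A Short Proof of the Equivalence of Primal and Dual Simplex Algorithms for the Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin proved that every primal simplex algorithm for the maximum flow problem yields a dual simplex algorithm with the same pivot count and running time. They also proved a converse for dual algorithms that maintain two invariants: the return arc is nonbasic at its upper bound, and reducing the flow around its fundamental cycle can restore feasibility. We derive both results from one short lemma about a single basis.

## 1. INTRODUCTION

The maximum flow problem asks how much flow a capacitated network can carry from a source to a sink. Both forms of the simplex method solve it in polynomial time under suitable pivot rules. For a network with $n$ nodes and $m$ arcs, Goldfarb and Hao [1990] gave a primal rule that needs at most $nm$ pivots, and Goldberg, Grigoriadis and Tarjan [1991] implemented it in $O(nm\log n)$ time. Goldfarb and Chen [1997] and Armstrong et al. [1998] gave dual rules that need at most $2nm$ pivots. Ahuja and Orlin [1997] connected the two approaches: every primal algorithm converts into a dual one, and every dual algorithm that maintains Invariants 1 and 2 of Section 4 converts into a primal one.

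Their proof is the only one we know. It gives two constructions, each with two cases and its own lemma. It then matches the entering and leaving rules of the two algorithms, and outlines a second such comparison for the converse.

In this paper, we prove both directions with one construction and one lemma. Halfway through a dual pivot, after one arc has left and before another has entered, we can complete the basis with the return arc. If this middle basis is feasible, the dual bases on either side of it satisfy the invariants. Conversely, if both satisfy the invariants, the middle flow is trapped on each basic arc between two feasible flows, and so is feasible. The converse therefore needs no comparison of leaving rules. It does not even assume that the most infeasible arc leaves; that rule comes out as a consequence.

The theorems and the correspondence between bases are due to Ahuja and Orlin, and part (a) of our lemma condenses their forward argument. We remove the case distinctions with the standard antisymmetric notation for flows (see, for example, Goldberg and Tarjan [1988]). Our contribution is the trapping argument in part (b) and the reduction of both theorems to this lemma. Orlin [1985] proved a monotonicity property in a similar spirit: a network basis that is feasible for two right-hand sides is feasible for those lying between them. Our proof uses none of these results.

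Section 2 fixes notation, and Sections 3 and 4 describe the two algorithms. Section 5 contains the proof.

## 2. PRELIMINARIES

Let $G=(N,A)$ be a directed network with source $s$, sink $t$ and capacities $u_{ij}\ge 0$. It includes a *return arc* $(t,s)$ whose capacity $M$ exceeds the maximum flow value. We seek a minimum cost circulation $x$ with $0\le x\le u$, where the return arc costs $-1$ and all other arcs cost $0$. Every feasible circulation has $x_{ts}<M$.

We regard each arc $(i,j)$ as two opposite *darts*, $a$ from $i$ to $j$ and $\bar a$ from $j$ to $i$, with

$$x(a)=x_{ij},\quad u(a)=u_{ij},\qquad x(\bar a)=-x_{ij},\quad u(\bar a)=0 .$$

A dart $a$ is *violated* if its *infeasibility* $x(a)-u(a)$ is positive. Thus $x$ is feasible exactly when no dart is violated. We write $r$ for the dart of the return arc that leads from $t$ to $s$. We identify a directed cycle of darts with the circulation that is $1$ on its darts, $-1$ on their opposites, and $0$ elsewhere.

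A *basis structure* consists of a spanning tree and a choice of lower or upper bound for each nontree arc. We record it as a set $Q$ containing one dart of each nontree arc: $a$ for the upper bound, $\bar a$ for the lower. An arc therefore enters the basis when its dart is deleted from $Q$. We use $+$ and $-$ for insertion and deletion, read from left to right.

The flow $x_Q$ is the unique circulation with $x(a)=u(a)$ for all $a\in Q$. It can violate only darts of tree arcs. We call $Q$ *feasible* if $x_Q$ is feasible. We call it *dual feasible* if, for some potentials $\pi$, the reduced costs $c_{ij}-\pi(i)+\pi(j)$ are zero on the tree, nonnegative at lower bounds and nonpositive at upper bounds. It is *optimal* if it is both.

## 3. THE PRIMAL SIMPLEX ALGORITHM

Call $Q$ *split* if its tree contains the return arc. Deleting that arc leaves two trees, $T_s$ containing $s$ and $T_t$ containing $t$. A dart of $Q$ is *forward* if it leads from $T_s$ to $T_t$, and *backward* if it leads from $T_t$ to $T_s$. For a dart $a$ of either kind, let $W_a$ be its fundamental cycle, directed so as to contain $r$. Then $W_a(a)=1$ if $a$ is forward, and $W_a(a)=-1$ if $a$ is backward.

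A *primal basis structure* is a feasible split structure. Its potentials are $1$ on $T_s$ and $0$ on $T_t$, so the darts eligible to enter are the backward ones. It is optimal exactly when there are none.

A primal pivot chooses a backward dart $e$, and then a leaving dart $p$ of least slack $u(p)-x_Q(p)$ on $W_e$. (The choice $p=\bar e$ is allowed.) For any $p$ on $W_e$, the structure $Q-e+p$ has flow $x_Q+(u(p)-x_Q(p))W_e$, which is feasible exactly when $p$ has least slack. Hence the primal pivots from $Q$ are precisely the steps

$$Q\to Q-e+p,\quad\text{with } e \text{ backward, } p \text{ on } W_e, \text{ and } Q-e+p \text{ feasible.}\tag{1}$$

Feasibility excludes $p=r$, so the new structure is again split.

## 4. THE DUAL SIMPLEX ALGORITHM

Following Ahuja and Orlin, we consider dual algorithms whose basis structures $D$ have two properties until the final pivot.

**Invariant 1.** *$r\in D$.*

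**Invariant 2.** *The flow $x_D-\lambda W(D)$ is feasible for some $\lambda\ge0$, where $W(D)$ is the cycle formed by $r$ and the tree path from $s$ to $t$.*

Invariant 1 makes $D$ dual feasible, with zero potentials. Invariant 2 implies that every violated dart lies on the tree path from $s$ to $t$, a condition that Ahuja and Orlin include in its statement.

A dual pivot chooses a violated dart $p$ to leave. Deleting its arc divides the tree into $T_s$ and $T_t$. The candidates to enter are the darts of $D$ from $T_t$ to $T_s$, since these are the darts that lower $x(p)$ when moved off their bounds. All have reduced cost $0$ except $r$, which has reduced cost $-1$. The ratio test thus permits any candidate $e\ne r$, and permits $e=r$ exactly when there is no other. The new structure is $D+p-e$.

Ahuja and Orlin also impose a leaving rule, which we shall derive.

**Invariant 3.** *The leaving dart has maximum infeasibility.*

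## 5. EQUIVALENCE OF PRIMAL AND DUAL BASIS STRUCTURES

### Induced Basis Structures

Let $Q$ be split, but not necessarily feasible. For a forward or backward dart $a$ of $Q$, define

$$Q^a=Q+r-a .$$

This basis structure satisfies Invariant 1 and has $W(Q^a)=W_a$. Its flow is

$$x_{Q^a}=x_Q+\bigl(M-x_Q(r)\bigr)W_a, \tag{2}$$

because the right side is a circulation that meets the bound on every dart of $Q^a$. We also write $Q^r=Q$.

If $D$ contains $r$ and $p\neq r$ lies on $W(D)$, then $Q=D-r+p$ is split, $p$ is forward in $Q$, and $D=Q^p$. The two trees of $Q$ are those obtained by deleting the arc of $p$ from the tree of $D$. So the dual pivots of Section 4 with violated leaving dart $p$ are precisely the steps

$$Q^p\to Q^e,\quad\text{with } e \text{ backward in } Q, \text{ or } e=r \text{ if no dart is backward.}\tag{3}$$

We now relate Invariant 2 to the feasibility of the middle structure $Q$. Fix a forward dart $p$.

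Suppose first that $Q$ is feasible, so that $\lambda=M-x_Q(r)$ is positive. By (2), the flow of $Q^p$ is a feasible flow plus $\lambda W_p$. Hence Invariant 2 holds, and no infeasibility exceeds $\lambda$. The infeasibility of $p$ equals $\lambda$, since $x_Q(p)=u(p)$.

Suppose instead that $Q^p$ and $Q^e$ satisfy Invariant 2, where $e$ is backward. By (2), there are real numbers $\alpha$ and $\beta$ for which

$$x_Q-\alpha W_p\qquad\text{and}\qquad x_Q+\beta W_e$$

are feasible. The first flow equals $u(p)-\alpha$ on $p$, and the second equals $u(e)-\beta$ on $e$, so $\alpha,\beta\ge0$. A dart violated by $x_Q$ must therefore lie on $W_p$, and its opposite must lie on $W_e$. But these cycles never traverse a tree arc in opposite directions: both run away from $s$ in $T_s$, toward $t$ in $T_t$, and along $r$. Hence $Q$ is feasible. We have proved the following.

**Lemma 1.** *Let $Q$ be a split basis structure with a forward dart $p$.*

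*(a) If $Q$ is feasible, then $Q^p$ satisfies Invariants 1 and 2, and $p$ is a violated dart of maximum infeasibility in $Q^p$.*

*(b) If $e$ is a backward dart of $Q$, and both $Q^p$ and $Q^e$ satisfy Invariant 2, then $Q$ is feasible.*

### Equivalence

The next two results are Theorems 1 and 2 of Ahuja and Orlin, whose maps are $f(Q,e)=Q^e$ and $g(D,p)=D-r+p$ in our notation. An optimal structure cannot satisfy Invariant 1, so we treat the last term of each sequence explicitly. Throughout, $K\ge1$.

**Theorem 1.** *Let $Q_1,\dots,Q_{K+1}$ be primal basis structures joined by primal pivots $Q_{i+1}=Q_i-e_i+p_i$, with $Q_{K+1}$ optimal. Put $e_{K+1}=r$ and $D_i=Q_i^{e_i}$. Then:*

1. *$D_1,\dots,D_K$ satisfy Invariants 1 and 2, and $D_{K+1}=Q_{K+1}$ is optimal.*
2. *For $1\le i\le K$, the step $D_i\to D_{i+1}$ is a dual pivot obeying Invariant 3, in which $p_i$ leaves and $e_{i+1}$ enters.*

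**Proof.** Fix $i\le K$ and put $Q=Q_{i+1}$. Then $Q=D_i-r+p_i$, with $p_i\ne r$ on $W(D_i)$. So $p_i$ is forward in $Q$, and

$$D_i=Q^{p_i},\qquad D_{i+1}=Q^{e_{i+1}} .$$

By Lemma 1(a), $D_i$ satisfies Invariants 1 and 2, and $p_i$ is a violated dart of maximum infeasibility. If $i<K$, then $e_{i+1}$ is backward in $Q$. If $i=K$, then $Q$ has no backward dart and $e_{i+1}=r$. Thus the step has the form (3). ♦

**Theorem 2.** *Let $D_1,\dots,D_{K+1}$ be joined by dual pivots $D_{i+1}=D_i+p_i-e_{i+1}$. Suppose that $D_1,\dots,D_K$ satisfy Invariants 1 and 2, and that $D_{K+1}$ is optimal. Put $Q_{i+1}=D_i-r+p_i$ for $1\le i\le K$. Then:*

1. *$Q_2,\dots,Q_{K+1}$ are primal basis structures, and $Q_{K+1}=D_{K+1}$ is optimal.*
2. *For $2\le i\le K$, the step $Q_i\to Q_{i+1}$ is a primal pivot in which $e_i$ enters and $p_i$ leaves.*

**Proof.** By (3), $Q_{i+1}$ is split, $D_i=Q_{i+1}^{p_i}$ and $D_{i+1}=Q_{i+1}^{e_{i+1}}$. For $i<K$ we have $r\in D_{i+1}$, so $e_{i+1}$ is backward, and $Q_{i+1}$ is feasible by Lemma 1(b). The feasible structure $D_{K+1}$ cannot contain $r$, so $e_{K+1}=r$ and $Q_{K+1}=D_{K+1}$. Finally, for $2\le i\le K$ we have $Q_{i+1}=Q_i-e_i+p_i$, where $e_i$ is backward in $Q_i$ and $p_i$ lies on $W(D_i)=W_{e_i}$. This step has the form (1). ♦

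In Theorem 2, every $Q_{i+1}$ is feasible, so Lemma 1(a) shows that the given dual pivots necessarily obey Invariant 3.

As in Ahuja and Orlin's formulation, Theorem 2 produces $K$ primal structures, and hence $K-1$ pivots. To make the counts exactly equal, reduce $x_{Q_2}$ around $W(D_1)$ as far as feasibility allows, and let $e_1$ be a blocking dart of the reversed cycle. Then $Q_1=Q_2-p_1+e_1$ is feasible, and restoring the flow is a primal pivot from $Q_1$ to $Q_2$. (If $e_1=\bar r$, this is the ordinary simplex pivot in which the return arc enters from its lower bound.) This optional first step takes linear time.

The conversions also preserve running time up to a constant factor. The converted algorithm runs the given one on the given data structures. It reads the choices $\dots,e_i,p_i,e_{i+1},p_{i+1},\dots$ as they are made, and groups them as $(e_i,p_i)$ for primal pivots or as $(p_i,e_{i+1})$ for dual pivots. Each of its bases is one exchange away from a basis of the given algorithm, and (2) represents its flow implicitly. The extra work is constant per pivot, and the two algorithms stop at the same optimal basis structure.
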